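\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\bp}{{\bm\pi}}
\newcommand{\bs}{{\bm\sigma}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf The inversion principle for smooth functionals}\\[1ex]
{\LARGE\bf and estimates of least bias}\\[1ex]
{\LARGE\bf for finite and infinite populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract:}~~A sample of size $n$ is taken without replacement from a population of
$N\le\infty$ vectors of dimension $d\le\infty$. For products of moments or cumulants, Withers and Nadarajah
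showed that exchanging $n$ and $N$ in the formula for $ET(F_n)$ gives an unbiased estimate of $T(F_N)$.
We extend this inversion principle to every function of the mean vector of H\"older smoothness $s>0$.
The exchange then leaves a bias of order at most $(1/n-1/N)^{s/2}$, whatever the dimension.

We also find how small the bias can be. For populations in the unit ball, the least worst-case bias
of a rule that is linear in $T$ is
\[
\left(\frac{\sqrt{\min(d,\,n,\,N-n)}}{n}\right)^{s}
\]
up to factors depending only on $s$, and it is attained by inversion. No estimate of any kind has bias of
smaller order if $n/N$ is bounded away from one. Finally, we determine all the eigenfunctions of sampling
without replacement. They occur at every order, and not only at orders one to three.

\section{Introduction}

Let $x_1,\ldots,x_N$ be a population in a real separable Hilbert space $H$ of dimension $1\le d\le\infty$,
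with distribution $F=F_N$ and mean $\mu=\mu(F)$. We observe a simple random sample $X_1,\ldots,X_n$ taken
without replacement, with distribution $F_n$ and mean $\Xb$. By $N=\infty$ we mean that $F$ is any distribution
and the $X_i$ are independent. We wish to estimate
\begin{equation}\label{T}
T(F)=g(\mu(F))
\end{equation}
for a given $g:H\to\R$. The units may first be transformed. Replacing a real $x$ by $(x,x^2,\ldots,x^r)$ gives
the functions of the first $r$ moments. Replacing it by the element $1(x\le\cdot)$ of an $L^2$ space gives
functionals of the whole distribution function.

Withers and Nadarajah (2014) took $T$ to be a product of moments or cumulants, so that $g$ is a polynomial.
Their {\it inversion principle} is that
\begin{equation}\label{WN}
ET(F_n)=T_{n,N}(F_N)\quad\mbox{implies}\quad ET_{N,n}(F_n)=T(F_N).
\end{equation}
So an unbiased estimate (UE) is had by exchanging $n$ and $N$. They left more general functionals for later
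work. A general $T$ has no UE. The questions are then what the exchange achieves, and whether anything else
does better.

Section 2 extends (\ref{WN}) to all $g$ of smoothness $s$. Both equalities hold up to an error of order
$h^{s/2}$, where
\begin{equation}\label{h}
h=\frac1n-\frac1N,\qquad m=\min(n,N-n),\qquad \frac{m}{2n^2}\le h\le\frac{m}{n^2}.
\end{equation}
For polynomials the errors vanish, and we recover (\ref{WN}).

Section 3 states our main result, Theorem \ref{main}, which gives the order of the least possible bias in
terms of $n$, $N$ and $d$. When $d\ge m$ the estimate of Section 2 attains it. When $d<m$ one does better by
applying the inversion principle to a suitable polynomial in $F$ of degree $n$. This rests on a Jackson
theorem for functionals with sharp dependence on the dimension, Theorem \ref{jackson}.

Sections 4 to 6 contain the proofs. Section 7 corrects the second result of Withers and Nadarajah (2014),
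their list of the functionals for which $ET(F_n)$ is a fixed multiple of $T(F_N)$. Appendix A gives the first
few coefficients needed in Section 2.

Earlier work on high order bias reduction mostly concerns $N=\infty$. Withers and Nadarajah (2012) obtained
estimates of bias $O(n^{-p})$ from von Mises expansions. Zhou, Li and Zhang (2021), Koltchinskii and Li (2023)
and Chang and Kuchibhotla (2026) gave nonasymptotic bounds for corrected Taylor expansions in Hilbert and
Banach spaces. For populations in the unit ball their remainder terms have order $n^{-s/2}$. At $N=\infty$ the
estimate of Section 2 is that of Zhou, Li and Zhang, so what is new in that section is the case of finite $N$.
Theorem \ref{main} is new also at $N=\infty$, where it lowers the bias from $n^{-s/2}$ to $(\sqrt d/n)^s$ for
$d\le n$ and shows this to be best possible. For a binomial sample it is well known that best polynomial
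approximation gives bias $O(n^{-s})$: see Jiao and Han (2020). In $d$ dimensions, approximating $g$ by a
polynomial leads to the scale $d/n$ of Newman and Shapiro (1964). This is too large by a factor $\sqrt d$:
see Note \ref{notepoly}.

We have borrowed two ideas from other fields. The rate $\sqrt d/n$ occurs, up to logarithms, in the quantum
mean estimation algorithm of Cornelissen, Hamoudi and Jerbi (2022), and the output probabilities of such
algorithms are polynomials (Beals et al., 2001). From there we take the plan of approximating
$\exp(\ii\langle\xi,\mu\rangle)$ for most $\xi$ and then taking a Fourier transform, which goes back to
Jordan (2005). Our proof uses no quantum result and loses no logarithm. Secondly, Lemma \ref{psi} is a
quantitative form of the counterexample to spectral synthesis of Schwartz (1948).

Throughout, $s=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$. We assume that $n\ge\max(k,1)$, that $g$
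has $k$ Fr\'echet derivatives, and that
\[
|g|_s=\sup_{u\ne v}\|g^{(k)}(u)-g^{(k)}(v)\|\,/\,\|u-v\|^\alpha<\infty .
\]
Multilinear forms carry the operator norm. The letters $c,C$ denote positive constants depending only on $s$,
and $C_r$ denotes one depending only on $r$. If $R$ is $g$ less its Taylor polynomial of degree $k$ at $u$, then
\begin{equation}\label{taylor}
\|R^{(r)}(v)\|\le |g|_s\|v-u\|^{s-r},\qquad 0\le r\le k.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1,\infty)$, and set
$\phi(v)=\chi(\|v\|^2)$. Each derivative of $\phi$ has a bound that does not depend on $d$. We shall use the
fact that
\begin{equation}\label{interp}
\sup\|f^{(r)}\|\le C\tau^{-r}\mbox{ for }r=k,k+1\quad\mbox{implies}\quad|f|_s\le 2C\tau^{-s}.
\end{equation}
We write $(a)_j=a(a-1)\cdots(a-j+1)$, and $e_1,e_2,\ldots$ for an orthonormal basis of $H$. Let $\Pi_r$ be the
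set of partitions $\bp$ of the set $\{1,\ldots,r\}$, let $\Pi_r^0$ consist of those with no block of size one,
and let $q(\bp)$ be the number of blocks.

\section{Smooth functionals and the inversion principle}

Here, we define $T_{a,b}$ for any smooth $T$ of the form (\ref{T}) and state the extension of (\ref{WN}).

For an $r$-linear form $A$ and $\bp\in\Pi_r$, set
\[
A[\bp,F]=EA\left(Y_{\bp(1)}-\mu(F),\ldots,Y_{\bp(r)}-\mu(F)\right),
\]
where $\bp(i)$ is the block containing $i$ and the $Y_B$ are independent with distribution $F$. For $d=1$ this
is a multiple of a product of central moments. It is zero unless $\bp\in\Pi_r^0$.

Let $\kappa_l(p)$ be the $l$th cumulant of a Bernoulli variable of mean $p$. For $l\ge2$ it is a polynomial of
degree $l$ that vanishes at 0 and 1, with $\kappa_l'(0)=1$. So for $\bp\in\Pi^0_r$ and $q=q(\bp)$ there are
unique constants $\gamma_{\bp,j}$ such that
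\[
\prod_{B\in\bp}\kappa_{|B|}(p)=\sum_{j=q}^{r-q}\gamma_{\bp,j}\,p^{r-j}(1-p)^j,
\]
and $\gamma_{\bp,r-q}=1$. For integers $a\ge1$ and $b\ge r$, set
\begin{equation}\label{c}
c_\bp(a,b)=\frac{b^q}{a^r(b)_r}\sum_{j=q}^{r-q}\gamma_{\bp,j}\,(a)_{r-j}(b-a)_j .
\end{equation}
If $a$ or $b$ is infinite we take the limit. In particular $c_\bp(a,\infty)=a^{-r}(a)_q$. Now define
\begin{equation}\label{Tab}
T_{a,b}(F)=g(\mu(F))+\sum_{r=2}^k\frac1{r!}\sum_{\bp\in\Pi_r^0}c_\bp(a,b)\;g^{(r)}(\mu(F))[\bp,F].
\end{equation}

\begin{theorem}\label{inv}
Let $n\le N\le\infty$ and $s_*=\max(s,2)$. Suppose that $\rho=(E\|X_1-\mu\|^{s_*})^{1/s_*}$ is finite. Then
\begin{align}
|ET(F_n)-T_{n,N}(F_N)|&\le C|g|_s\,\rho^s h^{s/2},\label{fwd}\\
|ET_{N,n}(F_n)-T(F_N)|&\le C|g|_s\,\rho^s h^{s/2}.\label{bwd}
\end{align}
\end{theorem}

\begin{example}
A product of moments or cumulants of weight $r$ is a polynomial $g$ of degree at most $r$ in the mean of
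$(x,\ldots,x^r)$. With $k=r$ we have $|g|_s=0$, and Theorem \ref{inv} becomes (\ref{WN}). Multivariate moments
are covered in the same way.
\end{example}

\begin{example}
Take $d=1$ and $s=4$, and let $\widehat\mu_r$ be the $r$th sample central moment. Then
\[
T_{N,n}(F_n)=g(\Xb)-\frac{N-n}{2N(n-1)}\,g''(\Xb)\widehat\mu_2
+\frac{(N-n)(2N-n)}{6N^2(n-1)(n-2)}\,g'''(\Xb)\widehat\mu_3 .
\]
Its bias is $O((1-n/N)^2n^{-2})$, uniformly up to a full census.
\end{example}

\begin{note}
For fixed $g$ and populations in the unit ball, $T_{N,n}(F_n)-T(F_n)=O(h)$ for every sample, by
Lemma \ref{coef}. So the correction changes the standard deviation by $O(h)$ only.
\end{note}

\section{Estimates of least bias}

Here, the population lies in the closed unit ball of $H$. An estimate is any real Borel function of the sample
whose mean exists for all such populations. Define the {\it least bias}
\[
\beta=\sup_{|g|_s\le1}\ \inf_{\widehat T}\ \sup_{F_N}\ |E\widehat T-g(\mu)| .
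\]
A {\it linear rule} assigns an estimate $\widehat T_g$ to each $g$ in such a way that, for each sample,
$\widehat T_g$ is linear in $g$. The inversion principle, the jackknife of any order, the iterated bootstrap
and Taylor corrections are all linear rules. Set
\[
\beta_{\rm lin}=\inf_{\rm linear\ rules}\ \sup_{|g|_s\le1}\ \sup_{F_N}\ |E\widehat T_g-g(\mu)|,
\]
so that $\beta\le\beta_{\rm lin}$.

\begin{theorem}\label{main}
For all $s>0$, $\max(k,1)\le n<N\le\infty$ and $1\le d\le\infty$,
\begin{equation}\label{lin}
c\left(\frac{\sqrt{\min(d,n,N-n)}}{n}\right)^{s}\le\beta_{\rm lin}\le
C\left(\frac{\sqrt{\min(d,n,N-n)}}{n}\right)^{s}.
\end{equation}
Also, with $\ell=1-\log(1-n/N)$,
\begin{equation}\label{all}
\beta\ge c\left(\frac{\sqrt{\min(1+d/\ell,\,n,\,N-n)}}{n}\right)^{s}.
\end{equation}
\end{theorem}

So $\beta$ too has the order in (\ref{lin}) whenever $n/N$ is bounded away from one. The same is true for any
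sampling fraction if $d\ge m\ell$, or if $d$ or $N-n$ is bounded. In the remaining case, where $n/N\to1$, our
bounds on $\beta$ differ by a factor of at most $C\ell^{s/2}$. We do not know whether a nonlinear rule can gain
this factor.

We now describe the estimate used when $d<m$. Call $P$ a {\it polynomial in $F$ of degree at most $n$} if
\[
P(F)=\int K(y_1,\ldots,y_n)\,dF(y_1)\cdots dF(y_n)
\]
for a Borel kernel $K$ that is bounded on the unit ball. Degrees add when such functionals are multiplied.
For $\bp\in\Pi_n$, let $U_\bp(F_b)$ be the average of $K(y_{\bp(1)},\ldots,y_{\bp(n)})$ over all assignments of
distinct units $y_B$, from a population of size $b\ge n$, to the blocks of $\bp$. Set
\[
P_{a,b}(F_b)=a^{-n}\sum_{\bp\in\Pi_n}(a)_{q(\bp)}U_\bp(F_b).
\]
Sorting $n$-tuples of units by their coincidences gives $P_{b,b}(F_b)=P(F_b)$. Since $EU_\bp(F_n)=U_\bp(F_N)$,
we have
\begin{equation}\label{Pinv}
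EP(F_n)=P_{n,N}(F_N),\qquad EP_{N,n}(F_n)=P(F_N).
\end{equation}
This is the symmetric function argument of Withers and Nadarajah (2014, Sections 7 and 8). For $N=\infty$ the
estimate $P_{\infty,n}(F_n)$ is the symmetrized kernel, which is again a UE.

\begin{theorem}\label{jackson}
Let $d<\infty$. There is a polynomial $P$ in $F$ of degree at most $n$, with kernel depending linearly on $g$,
such that for every distribution $F$ on the unit ball
\[
|P(F)-g(\mu(F))|\le C|g|_s\,(\sqrt d/n)^s .
\]
\end{theorem}

By (\ref{Pinv}), $P_{N,n}(F_n)$ has bias at most $C|g|_s(\sqrt d/n)^s$. By (\ref{bwd}) and (\ref{h}),
$T_{N,n}(F_n)$ has bias at most $C|g|_s(\sqrt m/n)^s$. Both rules are linear, so the upper bound in
(\ref{lin}) follows from Theorems \ref{inv} and \ref{jackson}.

\begin{example}
For populations in a ball of radius $\rho$, rescaling multiplies $\beta$ by $\rho^s$. Take $\rho=\sqrt d$, so
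that coordinates have size about one, and let $d\le n\le N/2$. The Taylor corrections cited in Section 1 have
remainders of order $(d/n)^{s/2}$. The least bias has order $(d/n)^s$, the square of this.
\end{example}

\begin{note}\label{notepoly}
In Theorem \ref{jackson} one cannot take $P$ to be a polynomial in $\mu$ alone. For $d\le n$, the polynomials
of degree at most $n$ on $\R^d$ form a space of dimension at most $(2en/d)^d$. The unit ball contains at least
$(6n/d)^d$ points at mutual distances at least $d/(6n)$. So some nonzero signed measure on these points
annihilates all such polynomials. Scaled copies of $\phi$ with the signs of this measure give a $g$ with
$|g|_s\le1$ at uniform distance at least $c(d/n)^s$ from all of them.
\end{note}

\begin{note}
Theorem \ref{main} is about bias. We give no bound on the variance of $P_{N,n}(F_n)$, which may be very large.
So there is no conflict with the lower bounds for mean square error in Koltchinskii and Li (2023).
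\end{note}

\section{Proof of the inversion principle}

We first treat polynomials, and then show that the coefficients (\ref{c}) remain small after the exchange.

\begin{lemma}\label{exact}
If $g$ is a polynomial of degree at most $k$, the left sides of (\ref{fwd}) and (\ref{bwd}) are zero.
\end{lemma}

\pf{Proof} Take a sample of size $a$ from a population of size $b\ge\max(a,k)$. We claim that
\begin{equation}\label{Eab}
ET(F_a)=T_{a,b}(F_b).
\end{equation}
Let $S$ be the sum of the sampled values of $x_i-\mu$. By Taylor's formula it is enough to show that
\begin{equation}\label{EA}
EA(S,\ldots,S)=a^r\sum_{\bp\in\Pi_r^0}c_\bp(a,b)A[\bp,F_b]
\end{equation}
for $r$-linear $A$ with $1\le r\le k$. For $b=\infty$ this follows at once from independence.

For finite $b$ we compute the Carver functions, as in Skellam (1949). Let $[\bs]$ be the sum of
$A(x_{i_1}-\mu,\ldots,x_{i_r}-\mu)$ over the tuples of indices whose pattern of coincidences is exactly
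$\bs\in\Pi_r$. Let $\mathcal L$ be the linear map taking $p^j$ to $(a)_j/(b)_j$ for $j\le r$. Then the left
side of (\ref{EA}) is $\sum_\bs\mathcal L(p^{q(\bs)})[\bs]$. Write $\bs\le\bp$ if $\bs$ refines $\bp$, and let
$\mathcal M$ be the M\"obius function of this order. By M\"obius inversion,
\[
[\bs]=\sum_{\bp\ge\bs}\mathcal M(\bs,\bp)\,b^{q(\bp)}A[\bp,F_b].
\]
Every moment of a Bernoulli variable is $p$, so the formula for cumulants in terms of moments gives
\[
\sum_{\bs\le\bp}\mathcal M(\bs,\bp)\,p^{q(\bs)}=\prod_{B\in\bp}\kappa_{|B|}(p).
\]
By inclusion and exclusion, $\mathcal L(p^{r-j}(1-p)^j)$ is the probability that $r-j$ given units are sampled
and $j$ other given units are not. This is $(a)_{r-j}(b-a)_j/(b)_r$. So (\ref{EA}) and (\ref{Eab}) hold, and
the left side of (\ref{fwd}) is zero.

By (\ref{c}), $c_\bp(a,b)$ is a polynomial in $1/a$ of degree at most $r-1$. So
\[
ET_{a,n}(F_n)-T_{a,N}(F_N)
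\]
is a polynomial in $1/a$ of degree less than $n$. A random subsample of the sample is a random sample of the
population. So by (\ref{Eab}) this polynomial vanishes at $a=1,\ldots,n$, and hence identically. Now put $a=N$
and use $c_\bp(N,N)=0$. \qed

\begin{lemma}\label{coef}
For $\bp\in\Pi_r^0$ and $r\le n\le N\le\infty$, we have $|c_\bp(N,n)|\le C_rh^{r/2}$.
\end{lemma}

\pf{Proof} We may assume that $n<N<\infty$. Then $|(n-N)_j|\le j!(N-n)^j$, $(N)_{r-j}\le N^{r-j}$ and
$(n)_r\ge n^rr!/r^r$. So the $j$th term of $c_\bp(N,n)$ has modulus at most
\[
C_r\,n^{q-r}(1-n/N)^j=C_r\,h^jn^{-(r-q-j)} .
\]
Here $r-q-j\ge0$, and $1/n\le\sqrt{2h}$ by (\ref{h}). So the term is at most $C_rh^{(r+j-q)/2}$.
Finally, $j\ge q$ and $h\le1$. \qed

\pf{Proof of Theorem \ref{inv}} We first check that
\begin{equation}\label{mom}
E\|\Xb-\mu\|^{s_*}\le C(\rho\sqrt h)^{s_*}.
\end{equation}
Up to sign, $n(\Xb-\mu)$ is the centered sum of a sample of size $m$, since the unsampled units also form a
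random sample. For real values, the mean of a continuous convex function of the sum does not decrease on
passing to sampling with replacement (Hoeffding, 1963, Theorem 4). So the Marcinkiewicz--Zygmund inequality and
(\ref{h}) give (\ref{mom}) for $d=1$. For $d<\infty$, apply this to $\langle Z,x_i\rangle$ and average over a
standard normal vector $Z$, using $E|\langle Z,v\rangle|^{s_*}=\|v\|^{s_*}E|Z_1|^{s_*}$. The case $d=\infty$
follows by monotone convergence.

Write $g=g_0+R$, where $g_0$ is the Taylor polynomial of degree $k$ at the population mean $\mu$. Since
(\ref{Tab}) is linear in $g$, Lemma \ref{exact} lets us replace $g$ by $R$. Then $T(F_N)=T_{n,N}(F_N)=0$, and
(\ref{fwd}) follows from (\ref{taylor}) and (\ref{mom}).

Let $\widehat\rho$ be the value of $\rho$ for $F_n$. Minkowski's and Jensen's inequalities give
$E\widehat\rho^{\,s_*}\le(2\rho)^{s_*}$ and $|A[\bp,F_n]|\le\|A\|\widehat\rho^{\,r}$ for $r\le k$. So by
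(\ref{taylor}) and Lemma \ref{coef},
\[
|T_{N,n}(F_n)|\le C|g|_s\sum_{r=0}^k\|\Xb-\mu\|^{s-r}(\widehat\rho\sqrt h)^r
\le C|g|_s\left(\|\Xb-\mu\|+\widehat\rho\sqrt h\right)^s .
\]
Taking means gives (\ref{bwd}). \qed

\section{Proof of the approximation theorem}

Here, we prove Theorem \ref{jackson}. We approximate in turn an exponential on $[0,1]$, a plane wave with a
normal frequency vector, a Gaussian smoothing of a bounded function, and $g$. The dimension enters the bounds
only at the last step. The first lemma is a pointwise estimate of Timan's type: see DeVore and Lorentz (1993,
Chapter 8).

\begin{lemma}\label{one}
For real $\sigma\ge1$ and $b>0$ there is a complex polynomial $Q$ of degree at most $b/2$ such that, for
$0\le t\le1$ and every integer $r\ge1$,
\[
|Q(t)|\le C_0,\qquad |Q(t)-e^{\ii\sigma t}|\le C_r\left(\frac{\sigma\sqrt t+\sqrt\sigma}{b}\right)^r .
\]
Here $C_0\ge1$ is an absolute constant.
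\end{lemma}

\pf{Proof} Let $\omega$ be an even Schwartz function whose Fourier transform is 1 near zero and vanishes
outside $[-1,1]$. Thus $\int\omega=1$ and all higher moments of $\omega$ vanish. Put $C_0=\int|\omega|$ and
$f(\theta)=\exp(\ii\sigma\sin^2\theta)$. Then $\int f(\theta+u/b)\omega(u)\,du$ is an even trigonometric
polynomial of period $\pi$ and degree at most $b$. So it equals $Q(\sin^2\theta)$, where $Q$ has degree at most
$b/2$ and $|Q|\le C_0$ on $[0,1]$.

The second bound is now trivial if $b\le\sqrt\sigma$, so let $b>\sqrt\sigma$. The first derivative of
$\sigma\sin^2\theta$ has modulus at most $2\sigma|\sin\theta|$. For $l\ge2$ the $l$th has modulus at most
$(2\sqrt\sigma)^l$. By Fa\`a di Bruno's formula, $|f^{(r)}(\theta)|\le C_r(\sigma|\sin\theta|+\sqrt\sigma)^r$.
So if $t=\sin^2\theta$ and $|v|\le|u|/b$, then
\[
|f^{(r)}(\theta+v)|\le C_r(\sigma\sqrt t+\sqrt\sigma)^r(1+|u|)^r .
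\]
Expand $f(\theta+u/b)$ about $\theta$ with remainder of order $r$, and integrate against $\omega$. \qed

Let $\xi$ be standard normal in $\R^d$, and let $\|\cdot\|_2$ be the $L^2$ norm for its distribution.

\begin{lemma}\label{wave}
Let $1\le\sigma\le n$. There are complex polynomials $Q_\xi(F)$ in $F$ of degree at most $n$, with kernel
$K(\xi;y_1,\ldots,y_n)$ bounded and continuous in all its arguments, such that for every integer $\nu\ge1$ and
every $F$ on the unit ball
\[
\|Q_\xi(F)-e^{\ii\sigma\langle\xi,\mu\rangle}\|_2\le C_\nu(\sigma/n)^\nu .
\]
\end{lemma}

\pf{Proof} We cut $\langle\xi,y\rangle$ into slices of unit height. For $j\ge0$ set
\[
t_j^\pm=\int\min\left\{1,(\pm\langle\xi,y\rangle-j)_+\right\}dF(y).
\]
These are polynomials in $F$ of degree one with values in $[0,1]$, and
$\langle\xi,\mu\rangle=\sum_j(t_j^+-t_j^-)$. Since $\|y\|\le1$, the normal tail bound gives
$Et_j^\pm\le e^{-j^2/2}$. So
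\begin{equation}\label{tj}
\|(t_j^\pm)^\nu\|_2\le e^{-j^2/4}\quad\mbox{for all }\nu\ge1 .
\end{equation}
Let $Q_j$ be given by Lemma \ref{one} with $b=2^{-j-1}n$. Put $J=\lceil(\log n)^{2/3}\rceil$ and
\[
Q_\xi(F)=\prod_{j=0}^J Q_j(t_j^+)\,\overline{Q_j(t_j^-)} .
\]
Its degree is at most $\sum_j2^{-j-1}n\le n$, and its kernel is bounded and continuous.

Replace the factors by the corresponding exponentials one at a time, starting with the last. This gives
\[
|Q_\xi(F)-e^{\ii\sigma\langle\xi,\mu\rangle}|\le
\sum_{j\le J}\sum_\pm C_0^{2j+1}\left|Q_j(t_j^\pm)-e^{\ii\sigma t_j^\pm}\right|
+\sigma\sum_{j>J}(t_j^++t_j^-).
\]
By Lemma \ref{one} with $r=2\nu$ and by (\ref{tj}), the $L^2$ norm of the right side is at most
\[
C_\nu\Big(\frac\sigma n\Big)^\nu\sum_{j\le J}(4^\nu C_0^2)^j\left(e^{-j^2/4}+n^{-\nu}\right)
+2\sigma\sum_{j>J}e^{-j^2/4}.
\]
The first sum is at most $C_\nu$, since $J=o(\log n)$. The second sum is at most $C_\nu n^{-\nu}$, since
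$J^2/\log n\to\infty$. As $\sigma\le\sigma^\nu$, the lemma follows. \qed

Set $G_\tau f(v)=Ef(v+\tau\xi)$.

\begin{lemma}\label{gauss}
Let $1\le\sigma\le n$ and let $f:\R^d\to\R$ be bounded and Borel. There is a polynomial $P$ in $F$ of degree at
most $2n$, with kernel linear in $f$, such that for every integer $\nu\ge1$ and every $F$ on the unit ball
\[
|P(F)-G_{1/(2\sigma)}f(\mu)|\le C_\nu\|f\|_\infty(\sigma/n)^\nu .
\]
\end{lemma}

\pf{Proof} Let $\gamma$ be the density of $\xi$. By Plancherel's theorem,
\[
(\mathcal Uw)(z)=\Big(\frac{\sigma}{2\pi}\Big)^{d/2}\int w(\xi)\,\gamma(\xi)^{1/2}e^{-\ii\sigma\langle\xi,z\rangle}d\xi
\]
defines an isometry from $L^2(\gamma)$ to $L^2(\R^d)$. The image $a_0$ of $e^{\ii\sigma\langle\xi,\mu\rangle}$
has norm one and is proportional to $\exp(-\sigma^2\|z-\mu\|^2)$. So $|a_0|^2$ is the density of
$\mu+\xi/(2\sigma)$. Let $a_F$ be the image of $Q_\xi(F)$, and set
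\[
P(F)=\int f(z)|a_F(z)|^2dz .
\]
This is a polynomial in $F$ of degree at most $2n$. Its kernel at a pair of $n$-tuples $y,y'$ is the real part
of $\int f\;\mathcal UK(\cdot;y)\;\overline{\mathcal UK(\cdot;y')}\,dz$, which is bounded, continuous and linear
in $f$. Let $\varepsilon$ be the $L^2$ distance between $a_F$ and $a_0$. By the Cauchy--Schwarz inequality,
$\int\big||a_F|^2-|a_0|^2\big|\le\varepsilon(2+\varepsilon)$. By Lemma \ref{wave},
$\varepsilon\le C_\nu(\sigma/n)^\nu\le C_\nu$. \qed

\pf{Proof of Theorem \ref{jackson}} Each step below is linear in $g$, so we may assume that $|g|_s\le1$. Write
$g=g_0+R$, where $g_0$ is the Taylor polynomial of degree $k$ at zero. Then $g_0(\mu(F))$ is a polynomial in $F$
of degree at most $k\le n$, so it remains to approximate $R(\mu(F))$. If $n=1$ we use zero, by (\ref{taylor}).
Let $n\ge2$ and put $f(v)=R(v)\phi(v/2)$. Then $f=R$ on the unit ball, and $\|f\|_\infty+|f|_s\le C$ by
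(\ref{taylor}) and Leibniz's rule.

Set
\[
A_\tau=\sum_{i=1}^{k+1}(-1)^{i+1}\binom{k+1}{i}G_{i\tau}.
\]
Then $f-A_\tau f$ is, up to sign, the mean of a difference of $f$ of order $k+1$ with step $\tau\xi$. Such a
difference annihilates polynomials of degree $k$. So by (\ref{taylor}),
\begin{equation}\label{A}
\|f-A_\tau f\|_\infty\le C\tau^sE\|\xi\|^s\le C(\tau\sqrt d)^s .
\end{equation}
Put $n'=\lfloor n/2\rfloor$ and $\tau_j=2^{-j-1}$, and choose $L$ with $2^L\le n'<2^{L+1}$. We have
\begin{equation}\label{tele}
A_{\tau_L}f=A_{\tau_0}f+\sum_{j=1}^L(A_{\tau_j}-A_{2\tau_j})f .
\end{equation}
The operators commute, so
\[
(A_\tau-A_{2\tau})f=A_\tau(f-A_{2\tau}f)-A_{2\tau}(f-A_\tau f).
\]
Also $G_a=G_\tau G_{\sqrt{a^2-\tau^2}}$ for $a\ge\tau$. So each of $A_\tau$ and $A_{2\tau}$ is $G_\tau$ times an
operator of norm at most $2^{k+1}$ on bounded functions. Using (\ref{A}) for $j\ge1$ and $\|f\|_\infty\le C$ for
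$j=0$, we can therefore write (\ref{tele}) as
\[
A_{\tau_L}f=\sum_{j=0}^LG_{\tau_j}f_j,\qquad\|f_j\|_\infty\le C(2^{-j}\sqrt d)^s,
\]
with $f_j$ linear in $f$. Apply Lemma \ref{gauss} to $f_j$, with $\sigma=2^j$, $\nu=k+2$ and $n'$ in place of
$n$. The sum of the resulting polynomials has degree at most $n$. It differs from $A_{\tau_L}f(\mu)$ by at most
\[
C\sum_{j=0}^L(2^{-j}\sqrt d)^s(2^j/n')^{k+2}\le C(\sqrt d/n)^s,
\]
since $k+2\ge s+1$. Now use (\ref{A}) with $\tau=\tau_L$. \qed

\section{Proof of the lower bounds}

Here, we complete the proof of Theorem \ref{main}. We identify $\R^D$ with the span of $e_1,\ldots,e_D$ when
$D\le d$.

The mean of an estimate, viewed as a function of the population, is a sum of functions of at most $n$ units.
For a finite set $\mathcal X$, let $\mathcal V$ be the space of functions on $\mathcal X^M$ spanned by those
that depend on at most $n$ coordinates. Write $\overline x$ for the mean of $x=(x_1,\ldots,x_M)$.

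\begin{lemma}\label{far}
Let $n<M\le2n$. Put $m'=M-n$, $\ell'=1+\log(M/m')$ and $t=\max\{1,\min(m',d/\ell')\}$. There are a finite subset
$\mathcal X$ of the unit ball and a function $g$ with $|g|_s\le C(M/\sqrt t)^s$ such that
\[
\max_{x\in\mathcal X^M}|g(\overline x)-V(x)|\ge1/2\quad\mbox{for all }V\in\mathcal V .
\]
\end{lemma}

\pf{Proof} If $t<1600$, take $\mathcal X=\{0,e_1\}$ and $g(v)=\cos(\pi M\langle v,e_1\rangle)$. Then
$g(\overline x)$ is the parity function, with values $\pm1$. It is orthogonal to $\mathcal V$ under the uniform
distribution, so the maximum is at least one.

Let $t\ge1600$. Put $\tau=\sqrt t/40\ge1$ and $D=\min(d,\lceil m'\ell'\rceil)$. Then $t\le m'$ and $t\le D/\ell'$.

We first choose a lattice, by the usual Minkowski--Hlawka averaging. Let $L$ be the number of $z\in\Z^D$ with
$\|z\|\le\tau\sqrt D$. The unit cubes centered at these points lie in a ball of radius $1.5\tau\sqrt D$, and the
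unit ball has volume at most $(2\pi e/D)^{D/2}$. So $L\le(7\tau)^D$. Take a prime $p$ with $L<p\le2L$. The
coordinates of these points are less than $L$ in modulus, so only $z=0$ is zero modulo $p$. For each of the
other points, $\langle a,z\rangle\equiv0$ modulo $p$ for a fraction $1/p$ of the $a\in\{0,\ldots,p-1\}^D$. So
there is an $a$ for which none of these congruences holds. Then distinct points of any one class
\[
\Lambda_l=\{z\in\Z^D:\langle a,z\rangle\equiv l\bmod p\}
\]
are more than $\tau\sqrt D$ apart.

We next choose a frequency. Let $y_1,\ldots,y_M$ be independent and uniform on $\{0,1\}^D$, with sum $S$. Put
$x_i=y_i/\sqrt D$ and $\mathcal X=\{0,1/\sqrt D\}^D$. The characteristic function $\varphi$ of $y_1$ satisfies
\[
|\varphi(\theta)|=\prod_i|\cos(\theta_i/2)|\le e^{-\|\theta\|^2/8}\quad\mbox{on }[-\pi,\pi]^D .
\]
So the average of $|\varphi|^t$ over this cube is at most $(2/(\pi t))^{D/2}\le t^{-D/2}$. By periodicity, there
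is a $\theta$ with
\begin{equation}\label{theta}
\sum_{j=0}^{p-1}|\varphi(\theta+2\pi ja/p)|^t\le pt^{-D/2}\le(14/40)^D\le e^{-D}.
\end{equation}
Choose $l$ with $\Pr(S\in\Lambda_l)\ge1/p$. The variable
\[
p\,1(S\in\Lambda_l)\,e^{\ii\langle\theta,S\rangle}
=\sum_{j=0}^{p-1}e^{-2\pi\ii jl/p}\,e^{\ii\langle\theta+2\pi ja/p,\,S\rangle}
\]
has mean modulus at least one. Let $u=u(S)$ be its real or its imaginary part, chosen so that $E|u|\ge1/2$.

We now show that $u$ is nearly orthogonal to $\mathcal V$. For a set $I$ of $m'$ indices, let $E_I$ denote
integration over the $y_i$ with $i\in I$. Since $m'\ge t$, (\ref{theta}) gives
\[
|E_Iu|\le\sum_j|\varphi(\theta+2\pi ja/p)|^{m'}\le e^{-Dm'/t}\le e^{-m'\ell'} .
\]
Let $u=\sum_Bu_B$ be the orthogonal Hoeffding decomposition over subsets $B$ of $\{1,\ldots,M\}$ (Efron and
Stein, 1981). Then $E_Iu$ is the sum of the $u_B$ with $B\cap I=\emptyset$. The projection of $u$ on
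$\mathcal V$ is $u^*=\sum_{|B|\le n}u_B$. Each $B$ with $|B|\le n$ misses some $I$, so
\[
E(u^*)^2\le\sum_IE(E_Iu)^2\le\binom{M}{m'}e^{-2m'\ell'}\le e^{-m'\ell'}\le\frac1{36}.
\]

Finally, set
\[
g(v)=\sum_{z\in\Lambda_l}{\rm sign}(u(z))\ \phi\left(3(Mv-z/\sqrt D)/\tau\right).
\]
The terms have disjoint supports. So $|g|\le1$, and $|g|_s\le C(M/\tau)^s$ by (\ref{interp}). Also
$u\,g(\overline x)=|u|$. For $V\in\mathcal V$ it follows that
\[
E(u-u^*)(g(\overline x)-V)\ge E|u|-1/6,\qquad E|u-u^*|\le E|u|+1/6 .
\]
As $E|u|\ge1/2$, the ratio of these two bounds is at least $1/2$. \qed

\pf{Proof of (\ref{all})} If $N\le2n$, apply Lemma \ref{far} with $M=N$, so that $m'=m$ and $\ell'=\ell$. For any
estimate, $E\widehat T$ belongs to $\mathcal V$ as a function of the population $x\in\mathcal X^N$. Dividing $g$
by its bound for $|g|_s$ gives $\beta\ge c(\sqrt t/n)^s$.

If $2n<N<\infty$, take $M=2n$. To $x\in\mathcal X^M$ attach the population made up of $\lfloor N/M\rfloor$
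copies of each $x_i$, with zeros for the remaining units. If $N=\infty$, take $M=2n$ and attach the distribution
with mass $1/M$ at each $x_i$. In both cases the mean is $\lambda\overline x$ for a fixed $\lambda\in[1/2,1]$.
A sample involves at most $n$ of the $x_i$, so again $E\widehat T\in\mathcal V$. Using $g(\cdot/\lambda)$ gives
$\beta\ge c(\sqrt t/n)^s$. In every case $t\ge c\min(1+d/\ell,m)$. \qed

For linear rules we remove $\ell$ by means of a function that varies slowly and yet is annihilated by a
random walk.

\begin{lemma}\label{psi}
There is an absolute constant $j_0$ with the following property. Let $j\ge j_0$ and $D=3j+6\le d$. Let $S_j$ be
the sum of $j$ independent vectors, each uniform on $\{\pm e_1,\ldots,\pm e_D\}$. Then there is a function
$\psi$ on $H$ with
\[
\psi(0)\ge1/2,\qquad|\psi|_s\le Cj^{-s/2},\qquad E\psi(v+S_j)=0\mbox{ for all }v .
\]
\end{lemma}

\pf{Proof} Let $\theta$ be uniform on $[-\pi,\pi]^D$ and put $W=\sum_l\cos\theta_l$. For $z\in\Z^D$ consider the
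signed measure
\[
B\mapsto E\,1(W\in B)\prod_l\cos(z_l\theta_l)
\]
on $\R$. Its total mass is $1(z=0)$, and its variation is dominated by the distribution of $W$. Its Fourier
transform at $u$ has modulus $\prod_l|J_{|z_l|}(u)|$, where $J_\nu$ is the Bessel function. For $\nu\ge0$ and
$u>0$ one has $|J_\nu(u)|\le u^{-1/3}$ (Landau, 2000). So this modulus is at most $\min(1,|u|^{-j-2})$. By Fourier
inversion the measure has a density $f_z$ with $j$ continuous derivatives, and $|f_z^{(j)}|\le1$.

Put $b=j/10$ and
\[
w(z)=\int_{-b}^b\ \sum_{i<j}f_z^{(i)}(0)\,\frac{y^i}{i!}\,dy .
\]
By Taylor's theorem and Hoeffding's inequality, for all $z$,
\begin{equation}\label{w}
|w(z)-1(z=0)|\le\Pr(|W|>b)+\frac{2b^{j+1}}{j!}\le2e^{-b^2/(2D)}+2b(e/10)^j\le e^{-\eta D},
\end{equation}
where $\eta>0$ is absolute and $j_0$ is large enough. The addition formula for cosines gives
\[
\tfrac12\sum_l\left\{f_{z+e_l}(y)+f_{z-e_l}(y)\right\}=yf_z(y).
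\]
So $Ef_{z+S_j}(y)=(y/D)^jf_z(y)$, whose derivatives of order less than $j$ vanish at zero. Hence
\begin{equation}\label{kill}
Ew(z+S_j)=0\quad\mbox{for all }z\in\Z^D .
\end{equation}

It remains to smooth $w$. Put $\tau=\sqrt{\varepsilon D}$. The points of $\Z^D$ in a ball of radius $\tau$ lie
within $2\tau$ of any one of them. So for any $\lambda>0$ their number is at most
\[
e^{4\lambda\varepsilon D}\Big(\sum_{i\in\Z}e^{-\lambda i^2}\Big)^D .
\]
Choose an absolute $\lambda$, and then an absolute $\varepsilon>0$, so that this is at most $e^{\eta D/2}$. Set
\[
\psi(v)=\sum_{z\in\Z^D}w(z)\,\phi((v-z)/\tau).
\]
By (\ref{w}), the $r$th derivative of $\psi(v)-\phi(v/\tau)$ has norm at most
$e^{-\eta D/2}\tau^{-r}\sup\|\phi^{(r)}\|$, for each $r\ge0$. With (\ref{interp}), this gives the first two
assertions if $j_0$ is large enough. The third follows from (\ref{kill}) on shifting the index $z$. \qed

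\pf{Proof of the lower bound in (\ref{lin})} If $N>2n$ or $\min(d,m)<3j_0+6$, it follows from (\ref{all}).
Otherwise $m=N-n$, and we can choose $j\ge j_0$ with $j\le m$, $3j+6\le d$ and $j\ge c\min(d,m)$.

Let the population values $x_1,\ldots,x_N$ be independent and uniform on $\{\pm e_1,\ldots,\pm e_D\}$. For each
of the finitely many populations $x$, define
\[
g_x(v)=\psi(x_1+\cdots+x_N-Nv).
\]
Then $|g_x|_s\le C(N/\sqrt j)^s$ and $g_x(\overline x)=\psi(0)\ge1/2$. Condition on the labels and values of the
sampled units. The other $m\ge j$ values are still independent and uniform. So by Lemma \ref{psi} the conditional
average of $g_x$ is the zero function. For a linear rule, the conditional average of $\widehat T_{g_x}$ is
therefore zero. It follows that $E\widehat T_{g_x}\le0$ for at least one population $x$. For this population
and this function the bias has modulus at least $1/2$. So $\beta_{\rm lin}\ge c(\sqrt j/N)^s$, and $N\le2n$. \qed

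\section{Eigenfunctions}

Here, the population lies in an arbitrary set, and $T$ is any real function on the distributions of finite
populations. No smoothness is assumed. Call $T$ an {\it eigenfunction} if for all $1\le n\le N<\infty$ there is
a number $\lambda_{n,N}$ such that $ET(F_n)=\lambda_{n,N}T(F_N)$ for every population of size $N$. Withers and
Nadarajah (2014) state that the only eigenfunctions are means and generalized central moments of orders two
and three. These belong to the cases $r\le3$ of the following result.

\begin{theorem}\label{eig}
A nonzero $T$ is an eigenfunction if and only if there are an $r\ge1$ and a symmetric function $K$ such that
$T(F)=\int K\,dF^r$ and $T$ vanishes on all populations of size less than $r$. In that case, for $N\ge r$,
\[
\lambda_{n,N}=\prod_{i=1}^{r-1}\frac{1-i/n}{1-i/N}.
\]
\end{theorem}

\pf{Proof} Let $T(F)=\int K\,dF^r$. Sorting $r$-tuples by the number of distinct units gives
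\[
T(F_b)=b^{-r}\sum_{j\le\min(b,r)}(b)_jU_j(F_b),
\]
where $U_j$ is the average over $j$-subsets of a symmetric function $K_j$ not depending on $b$. Suppose that $T$
vanishes for $b<r$. Taking $b=1,\ldots,r-1$ in turn shows that $K_1=\cdots=K_{r-1}=0$. So
$T(F_b)=b^{-r}(b)_rU_r(F_b)$ for $b\ge r$. Since $EU_r(F_n)=U_r(F_N)$ for $n\ge r$, and $T(F_n)=0$ for $n<r$,
$T$ is an eigenfunction with the stated eigenvalue.

Conversely, let $T$ be a nonzero eigenfunction. Let $r$ be the least size of a population on which $T\ne0$, and
let $K(x_1,\ldots,x_r)$ be the value of $T$ on the population $x_1,\ldots,x_r$. By replication, the distribution
$F$ of any finite population is also that of a population of size $i!$ for all large $i$. So
\[
\lambda_{r,i!}\,T(F)=EK(X_1,\ldots,X_r)\to\int K\,dF^r\quad\mbox{as }i\to\infty .
\]
Taking $F$ with $T(F)\ne0$ shows that $\lambda_{r,i!}$ has a finite limit $\lambda$. Then
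$\lambda T(F)=\int K\,dF^r$ for all $F$. If $\lambda=0$, the homogeneous polynomial
$\int K\,d(\sum_{l\le r}p_l\delta_{x_l})^r$ vanishes for all positive rational $p_l$, and so identically. Its
coefficient of $p_1\cdots p_r$ is $r!K(x_1,\ldots,x_r)$, so $K=0$, contrary to the choice of $r$. Hence
$T(F)=\int(K/\lambda)\,dF^r$. \qed

\begin{example}
For a real population, the determinant of the moment matrix satisfies
\[
\det\left(EX^{i+j}\right)_{i,j=0}^{r-1}=\frac1{r!}\int\prod_{i<j}(x_i-x_j)^2\,dF(x_1)\cdots dF(x_r):
\]
see Lindsay (1989). It vanishes exactly when $F$ has fewer than $r$ points of support. So every $r$ occurs in
Theorem \ref{eig}. For $r=4$ we have $\lambda_{3,4}=0$, while the three eigenvalues listed by Withers and
Nadarajah (2014) are all positive at $n=3$, $N=4$. So their list is incomplete.
\end{example}

\section*{Appendix A}

The coefficient $c_\bp(a,b)$ of (\ref{c}) depends only on the block sizes of $\bp$. The table gives it for
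$r\le5$, with the number of $\bp\in\Pi_r^0$ having those sizes. This suffices for $s\le6$. For the estimate
$T_{N,n}(F_n)$, put $a=N$ and $b=n$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccl}
\mbox{sizes}&\mbox{number}&c_\bp(a,b)\\ \hline
2&1&(b-a)\,/\,\{a(b-1)\}\\
3&1&(b-a)(b-2a)\,/\,\{a^2(b-1)_2\}\\
4&1&(b-a)\{b^2+b-6a(b-a)\}\,/\,\{a^3(b-1)_3\}\\
2,2&3&b(a-1)(b-a)_2\,/\,\{a^3(b-1)_3\}\\
5&1&(b-a)(b-2a)\{b^2+5b-12a(b-a)\}\,/\,\{a^4(b-1)_4\}\\
2,3&10&b(a-1)(b-a)_2(b-2a)\,/\,\{a^4(b-1)_4\}
\end{array}
\]
With $a=n$ and $b=N$, these agree with the coefficients of $E(\Xb-\mu)^r$ in Appendix A of Withers and
Nadarajah (2014).

\end{document}
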